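\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Learning with Random Features from a Classical Stream:
Exponential Quantum Memory Advantage for Uniform Accuracy with Limited Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum sampling of random features was proposed as a route to an exponential speedup of kernel methods.
But the sampler needs quantum random access memory (QRAM), and it has since been dequantized.
Here, we prove that kernel learning does admit an exponential quantum advantage in memory.
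The task is to learn a function in the unit ball of a reproducing kernel Hilbert space to uniform accuracy $\eta$, from one pass over noiseless, independent and identically distributed classical examples, under a standard source condition with parameter $\kappa$.
For every translation-invariant kernel on a $D$-dimensional periodic grid, our quantum algorithm uses $\widetilde O(\kappa D/\eta^4)$ examples and $\widetilde O(D)$ qubits, and returns a classical model with $\widetilde O(D/\eta^2)$ Fourier features.
It needs no QRAM, sparsity or low rank.
In contrast, for any fixed $\beta>0$, every classical learner with $S$ bits of memory and $N\ge\kappa$ examples must satisfy $SN^2\ge\kappa^{3-\beta}$ for large $\kappa$.
This bound is unconditional, and holds for a Gaussian kernel of suitable bandwidth on $\{0,1\}^D$, with $D$ and $1/\eta$ polylogarithmic in $\kappa$.
Thus, with $\widetilde O(\kappa)$ examples, polylogarithmic quantum memory suffices, whereas a classical learner needs nearly as many bits as the whole data set contains.
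\end{abstract}

\section{Introduction}

Random features~\cite{RR} turn a kernel method into a linear model with a moderate number of randomly chosen basis functions, and adapting the distribution of the features to the data can reduce this number~\cite{Bach}.
Yamasaki, Subramanian, Sonoda and Koashi~\cite{YSSK} proposed to draw such features by measuring a quantum state.
Their aim was an exponential advantage of quantum machine learning (QML) for a widely used method, with classical data as input, a classical model as output, and no sparsity or low-rank assumption.
They left open a hardness proof against all classical algorithms.
Isogai, Murao and Yamasaki~\cite{IMY} have now given a classical sampler with polynomially related runtime at inverse-polynomial precision.
In this work, we establish an exponential advantage with all the intended attributes, against all classical algorithms, when the resource is memory.

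\textbf{Learning with random features:}
We are given $N$ examples $(x,f(x))$ of an unknown function $f$, where the $D$-dimensional inputs $x$ are independent and identically distributed (IID) according to an unknown distribution $\rho$.
The function lies in the reproducing kernel Hilbert space (RKHS) of a translation-invariant kernel $k$.
A random-feature model has the form
\begin{equation}\label{eq:model}
\hat f(x)=\operatorname{Re}\sum_{m=1}^M\alpha_m\varphi(v_m,x),\qquad \varphi(v,x)=e^{-2\pi\mathrm{i}v\cdot x}.
\end{equation}
We ask for \emph{uniform} accuracy, $\max_x|\hat f(x)-f(x)|\le\eta$, so that the model remains valid under any test distribution.
This is possible only if the examples determine $f$, which we express by a source condition~\cite{SZ} with a parameter $\kappa$ (see~\eqref{eq:source}, Sec.~\ref{sec:task}).
Then about $\kappa$ examples suffice, up to factors polynomial in $D$ and $1/\eta$.

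\textbf{Problem:}
A model with $\widetilde O(D/\eta^2)$ features attains this accuracy, however large $\kappa$ is.
Hence the answer can be exponentially shorter than the data needed to find it.
Yet standard training methods keep the examples, or the coefficients of a much larger model, in memory.
The algorithm of Ref.~\cite{YSSK} also stores all the examples, in a quantum random access memory (QRAM).
Can a learner that sees each example once work with a memory comparable to the size of its answer?

\textbf{Our contributions:}
We show that a quantum learner can, and that a classical learner with a comparable number of examples cannot.
Both results concern noiseless labels and uniform accuracy under the source condition.
\begin{itemize}
\item (Theorem~\ref{thm:quantum}) For every translation-invariant kernel on a periodic grid, we construct a quantum algorithm that \textbf{learns a model~\eqref{eq:model} from $\widetilde O(\kappa D/\eta^4)$ classical examples with $\widetilde O(D)$ qubits}.
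Each example specifies one projective measurement and is then discarded.
The algorithm needs no QRAM, and no assumption on the sparsity, rank or condition number of the Gram matrix.
\item (Theorem~\ref{thm:classical}) For any fixed $\beta>0$ and large $\kappa$, we prove that \textbf{every classical learner with $S$ bits of memory and $N\ge\kappa$ examples satisfies $SN^2\ge\kappa^{3-\beta}$}.
This holds for a Gaussian kernel of suitable bandwidth on $\{0,1\}^D$, with $D$ and $1/\eta$ polylogarithmic in $\kappa$.
The learner may use any estimator and unlimited computation, and we make no complexity-theoretic assumption.
\end{itemize}
At $N=\widetilde O(\kappa)$, the two theorems separate $\polylog\kappa$ qubits and bits from $\kappa^{1-\beta}$ bits, for arbitrarily small $\beta$.
The exponent $1$ cannot be increased, since $\widetilde O(\kappa)$ bits hold all the data.
We do not claim a speedup in time, or a separation for the mean squared error under $\rho$ used in Ref.~\cite{YSSK}.

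\textbf{Comparison with previous works:}
Exponential quantum space advantages are known for streams in adversarial order~\cite{LeGall,GKKRW,KPV}, and recently for random data streams~\cite{BDJ}.
The closest work is that of Zhao et al.~\cite{Zhao}, who obtain exponential memory advantages from classical samples without QRAM.
Their algorithms reproduce prescribed linear estimators, such as the least-squares classifier, for sparse data matrices.
Our separation is for the Gaussian kernel, whose Gram matrices are dense and of full rank, and the examples are IID from one fixed distribution.
The learner is judged against the function that generated the labels, so it cannot escape the bound by changing its estimator.

Classical memory--sample tradeoffs for learning parities and linear functions~\cite{Raz,SSV} give memory bounds polynomial in the size of an example.
We need a superpolynomial bound, as in the random-query model~\cite{RZ,Dinur}, and we need it for a problem that is easy with small quantum memory.
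Our main technical contribution is a structure theorem for classical machines reading IID data (Proposition~\ref{prop:stream}), in the spirit of lifting theorems~\cite{GPW}.
We combine it with a construction of dense pseudorandom linear maps inside Gaussian kernel interpolation (Proposition~\ref{prop:geometry}).

Several ingredients are borrowed.
The quantum algorithm is a form of the randomized Kaczmarz method~\cite{SV}; see Ref.~\cite{SX} for a quantum version with stored data, and Ref.~\cite{Dalzell} for encoding a solution as a null vector.
The hard instances use multi-fold Forrelation~\cite{AA}, with the Gaussian distributions and interpolation of Refs.~\cite{RT,Tal,BS}.
They also use moment matching, as in lower bounds for support-size estimation~\cite{RRSS,WY}.
The splitting of a kernel matrix into a low-degree part and a nearly diagonal part follows Ref.~\cite{GMMM}, and our use of Maurey's method follows Ref.~\cite{RV}.

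\section{Setting of learning from a classical stream}

\subsection{Notation on quantum computation}

We use bra-ket notation and circuits of one- and two-qubit gates with intermediate measurements~\cite{NC}.
After a sequence of measurement outcomes, we describe a register by an unnormalized vector, whose squared norm is the probability of these outcomes.
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\widetilde O$ hides polylogarithmic factors.

\subsection{Supervised learning to uniform accuracy}\label{sec:task}

As in Ref.~\cite{YSSK}, inputs lie on a periodic grid $\X=\{0,\ldots,G-1\}^D$, and frequencies lie in $\mathcal V_G=\{0,1/G,\ldots,1-1/G\}^D$.
We take $G$ to be a power of two.
A real translation-invariant kernel with $k(x,x)=1$ is specified by a symmetric probability distribution $P$ on $\mathcal V_G$:
\begin{equation}\label{eq:kernel}
k(x',x)=\braket{\psi_{x'}|\psi_x},\qquad
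\ket{\psi_x}=\sum_{v\in\mathcal V_G}\sqrt{P(v)}\,\overline{\varphi(v,x)}\ket v .
\end{equation}
Its RKHS $\mathcal F$ consists of the real functions $f(x)=\braket{\psi_x|F}$ with $\ket F$ supported on the support of $P$, and $\|f\|_{\mathcal F}=\|F\|$.
On $\{0,1\}^D$, the Gaussian kernel $\exp(-\gamma\|x-x'\|^2)$ coincides with the Laplacian kernel $\exp(-\gamma\|x-x'\|_1)$.
It has exactly the form~\eqref{eq:kernel} with $G=2$, where the coordinates of $v$ are independently nonzero with probability $p=(1-e^{-\gamma})/2$.

For $\kappa\ge1$, we call a pair $(\rho,f)$ \emph{$\kappa$-regular} if $\|f\|_{\mathcal F}\le1$ and there is a real function $g$ such that
\begin{equation}\label{eq:source}
f(x')=\E_{x\sim\rho}\,[k(x',x)g(x)]\quad\text{for all }x'\in\X,\qquad \E_{x\sim\rho}\,[g(x)^2]\le\kappa .
\end{equation}
This is the source condition $f=\Sigma g$ for the integral operator $\Sigma$ of the kernel~\cite{SZ}.
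For instance, it holds if $f$ is in the unit ball and is spanned by eigenfunctions of $\Sigma$ with eigenvalues at least $1/\kappa$.
It places no restriction on the spectrum of $\Sigma$.
A learner \emph{achieves accuracy $\eta$} if, for every $\kappa$-regular pair, it outputs $\hat f$ with $\max_{x\in\X}|\hat f(x)-f(x)|\le\eta$ with probability at least $2/3$.

\subsection{Data access and memory}

Both kinds of learner know $k$, $\kappa$ and $\eta$, and receive the $N$ classical examples one at a time.

A \emph{classical learner with $S\ge1$ bits of memory} has a state in $\{0,1\}^S$.
At each step, it applies an arbitrary, time-dependent, randomized map to its state and the new example.
Its output is an arbitrary randomized function of the final state, and need not have the form~\eqref{eq:model}.
It may also consult a read-only random string of unlimited length, free of charge.

For the \emph{quantum learner}, we count all qubits and all classical bits, including those of the output.
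We assume a fixed circuit of $T_P$ gates that prepares $\ket{\psi_0}=\sum_v\sqrt{P(v)}\ket v$ with $O(1)$ auxiliary qubits.
Such a circuit always exists and depends only on the kernel.
For the Gaussian kernel on $\{0,1\}^D$, it consists of $D$ one-qubit rotations.

\section{Learning with small quantum memory}

Section~\ref{sec:idea} explains the quantum algorithm, and Sec.~\ref{sec:idea2} explains why a classical learner cannot imitate it.
Section~\ref{sec:analysis} states the bounds.
Complete proofs are in the Supplementary Material.

\subsection{Main idea of quantum algorithm for sampling a signed feature}\label{sec:idea}

Add one qubit to the frequency register, and define
\begin{equation}\label{eq:states}
\ket o=\ket0\ket{\psi_0},\qquad
\ket\Theta=\ket o+\ket1\ket F,\qquad
\ket{a_x}=\frac{-f(x)\ket o+\ket1\ket{\psi_x}}{\sqrt{1+f(x)^2}} .
\end{equation}
One example $(x,f(x))$ suffices to prepare $\ket{a_x}$, and it tells us that $\braket{a_x|\Theta}=0$.
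We start from $\ket o$, and for each example we measure whether the state is $\ket{a_x}$.
With probability at least $1/2$, the answer is always ``no'', because the component along $\ket\Theta$ is never disturbed.
The source condition bounds the effect of the remaining component after about $\kappa/\eta^2$ examples.

Following the principle of Ref.~\cite{YSSK}, we extract the model by sampling and never estimate individual amplitudes.
Measuring the frequency register gives $v$, and measuring the added qubit gives a sign $\sigma$.
Interference between the two terms of $\ket\Theta$ makes $\E[\sigma\varphi(v,x)]$ proportional to $f(x)$ for all $x$ at once.
Thus each run returns a feature together with its coefficient, and no regression step is needed.

\subsection{Main idea of classical lower bound}\label{sec:idea2}

The hard instances have a known list of possible inputs with known labels, but unknown probabilities, some of which are zero.
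The target $f$ is the minimum-norm interpolant on the support of $\rho$.
Many inputs with label zero suppress the low-degree part of the Gaussian kernel.
The other inputs, called sites, form $L$ layers of size $n=\kappa/\polylog\kappa$.
At a test point, $f$ then contains a term of the form
\begin{equation}\label{eq:chain}
\sum_{j_1,\ldots,j_L} b_{j_1}I_{j_1}(H_1)_{j_1j_2}I_{j_2}\cdots(H_{L-1})_{j_{L-1}j_L}I_{j_L}y_{j_L},
\end{equation}
where $I_j$ indicates whether site $j$ is in the support.
The matrices $H_\ell$ are dense, and all their small submatrices have small norm.

Every site in the support recurs throughout an IID stream, so we cannot divide the input between two communicating parties.
Moreover, a classical learner can estimate linear functions of all the probabilities with little memory.
We overcome both difficulties by hiding a bias of $I_j$ in a high moment of the probability of site $j$.
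We prove that the learner responds to these biases as if it had inspected a random set of at most $n^{1-\nu}$ sites, for some $\nu>0$.
Restricted to such a set, the sum~\eqref{eq:chain} is negligible.

\subsection{Memory analysis of learning from a classical stream}\label{sec:analysis}

The number of qubits of our algorithm is independent of $\kappa$ and $\eta$.

\begin{theorem}\label{thm:quantum}
Let $k$ be any kernel of the form~\eqref{eq:kernel}, let $\kappa\ge1$, and let $\eta,\delta\in(0,1/2)$.
For every $\kappa$-regular pair, our quantum algorithm outputs a model~\eqref{eq:model} with uniform error at most $\eta$, with probability at least $1-\delta$, using
\[
M=O\big(\eta^{-2}\log(G^D/\delta)\big)\ \text{features}\qquad\text{and}\qquad N=O(M\kappa/\eta^2)\ \text{noiseless IID examples}.
\]
It uses $D\log_2G+O(1)$ qubits, $O(MD\log G)+\polylog(NT_P/\delta)$ classical bits, and $O(T_P+D\log G)$ gates per example.
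\end{theorem}

Classical learners obey the following tradeoff.

\begin{theorem}\label{thm:classical}
For every $\beta\in(0,1/2)$, there is a constant $C$ such that the following holds for all sufficiently large $\kappa$.
There are a dimension $D=O(\log^{25}\kappa)$ and a bandwidth parameter $\gamma>0$ such that, for the Gaussian kernel on $\{0,1\}^D$, every classical learner that achieves accuracy $\eta=(\log\kappa)^{-C}$ with $S$ bits of memory and $N\ge\kappa$ examples satisfies
\[
SN^2\ge\kappa^{3-\beta}.
\]
This remains true if accuracy is required only at one test point that is known in advance.
\end{theorem}

The test point lies outside the support of $\rho$.
The condition $N\ge\kappa$ is harmless, since a learner may ignore examples.
Applying Theorem~\ref{thm:classical} with $\beta/2$ in place of $\beta$, we obtain the separation.

\begin{corollary}
For every fixed $\beta\in(0,1/2)$ and large $\kappa$, there is a Gaussian-kernel task as in Theorem~\ref{thm:classical} that a quantum learner solves with $\kappa\polylog\kappa$ examples and gates, and with $\polylog\kappa$ qubits and bits in total.
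A classical learner with the same number of examples needs at least $\kappa^{1-\beta}$ bits.
A classical learner with $\polylog\kappa$ bits needs at least $\kappa^{3/2-\beta}$ examples.
\end{corollary}

A classical learner can store $\widetilde O(\kappa)$ examples and simulate the quantum algorithm afterwards.
Hence the exponent $3$ in Theorem~\ref{thm:classical} is optimal.

\section{Conclusion}

We have proved an unconditional exponential memory advantage for learning with the Gaussian kernel to uniform accuracy, from a limited number of noiseless classical examples under a source condition.
The quantum learner makes one measurement per example and returns an ordinary random-feature model.
It is open whether the tradeoff can be strengthened to $SN\ge\kappa^{2-\beta}$.
It is also open whether a separation holds for constant $\eta$, for noisy labels, or for the mean squared error under the training distribution.

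\section*{Broader Impact}

Our algorithm needs no QRAM, but it must keep its qubits coherent over a long stream.
The result is asymptotic: the proof gives $C=O(\beta^{-3})$ with a large constant, and does not establish an advantage at practical problem sizes.

\newpage
\appendix
\section*{Supplementary Material}

Section~\ref{app:tools} lists the known inequalities that we use.
Section~\ref{app:quantum} gives the quantum algorithm and proves Theorem~\ref{thm:quantum}.
Section~\ref{app:stream} proves Proposition~\ref{prop:stream} on classical machines with small memory, and Sec.~\ref{app:geometry} proves Proposition~\ref{prop:geometry} on the Gaussian kernel.
Section~\ref{app:lower} combines these two propositions to prove Theorem~\ref{thm:classical}.
Only Sec.~\ref{app:quantum} involves quantum computation.

\section{Standard inequalities}\label{app:tools}

Besides the inequalities of Hoeffding, Pinsker and Paley--Zygmund, we use the following results.
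For a random variable $X$, we write $\|X\|_m=(\E|X|^m)^{1/m}$.
\begin{itemize}
\item \emph{Matrix Chernoff bounds}~\cite{Tropp}.
Let $X$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$.
If $t\ge6\|\E X\|$, then $\Pr[\|X\|\ge t]\le m2^{-t/R}$.
If $\E X=\mu I$, then $\Pr[\lambda_{\min}(X)\le\mu/2]\le me^{-\mu/(8R)}$.
\item \emph{Hypercontractivity}~\cite{ODonnell}.
A polynomial $g$ of degree at most $i$ on the uniform Boolean cube satisfies $\|g\|_m\le m^{i/2}\|g\|_2$ for $m\ge2$.
\item \emph{Burkholder's inequality}~\cite{Burkholder}.
For martingale differences $X_b$ in a Hilbert space and $m\ge1$, we have
$\E\|\sum_bX_b\|^{2m}\le(2m-1)^{2m}\,\E(\sum_b\|X_b\|^2)^m$.
\item \emph{Blakley--Roy inequality}~\cite{BR}.
Let $x_0,\ldots,x_L$ be independent and uniform on a finite set.
If a symmetric relation holds for $(x_0,x_1)$ with probability $\mu$, then it holds for all $L$ consecutive pairs with probability at least $\mu^L$.
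\end{itemize}

\section{Quantum algorithm for learning from a classical stream}\label{app:quantum}

Algorithm~\ref{alg} uses the states in~\eqref{eq:states}.
We first compute the expectation of one run.

\begin{algorithm}[H]
\caption{Learning by sampling signed features.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $M$ and $T$, and a stream of examples.
\ENSURE A model $\hat f$ of the form~\eqref{eq:model}.
\STATE Set $M_0\gets0$.
\FOR{$m=1,\ldots,M$}
\STATE Set $\sigma_m\gets0$ and $v_m\gets0$. Prepare $\ket o$, and draw $t$ uniformly from $\{0,\ldots,T-1\}$.
\STATE For each of the next $t$ examples $(x,f(x))$, measure $\{\ket{a_x}\!\bra{a_x},\,I-\ket{a_x}\!\bra{a_x}\}$.
\IF{the first outcome never occurred}
\STATE Measure the frequency register to obtain $v_m$.
\STATE Measure a uniformly random Pauli operator on the added qubit, with outcome $\pm1$.
\STATE For Pauli $X$, set $\sigma_m\gets\pm1$. For Pauli $Y$, set $\sigma_m\gets\pm\mathrm i$. For Pauli $Z$ with outcome $+1$, increase $M_0$ by one.
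\ENDIF
\ENDFOR
\STATE \textbf{Return} $\hat f=(2M_0)^{-1}\operatorname{Re}\sum_m\sigma_m\varphi(v_m,\cdot)$, or $\hat f=0$ if $M_0=0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Expectation of a signed feature]\label{prop:feature}
Let $(\rho,f)$ be $\kappa$-regular.
There is a number $Z\in[1/4,1]$ such that each run increases $M_0$ with probability $Z/3$, and
\[
\Big|\tfrac32\,\E[\sigma_m\varphi(v_m,x)]-Zf(x)\Big|\le4\sqrt{\kappa/T}\qquad\text{for all }x\in\X .
\]
\end{proposition}

\begin{proof}
Let $\ket{u_t}$ be the result of applying the $t$ projectors $I-\ket{a_x}\!\bra{a_x}$ to $\ket o$.
It has the form $\ket{u_t}=\alpha\ket o+\ket1\ket\omega$.
Expectations below are over $t$ and the examples.

At frequency $v$, the amplitudes of the added qubit are $\alpha\sqrt{P(v)}$ and $\omega_v$.
The Pauli $X$ and $Y$ measurements give twice the real and imaginary parts of $\bar\alpha\sqrt{P(v)}\,\omega_v$.
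Hence $\E[\sigma_m\varphi(v_m,x)]=\frac23\E[\bar\alpha\braket{\psi_x|\omega}]$.
The counter increases with probability $Z/3$, where $Z=\E|\alpha|^2$.

Write $\ket o=c\ket\Theta+\ket{e_0}$ with $c=1/(1+\|F\|^2)\in[1/2,1]$, so that $\braket{\Theta|e_0}=0$.
Every projector fixes $\ket\Theta$.
Therefore $\ket{u_t}=c\ket\Theta+\ket{e_t}$, where $\braket{\Theta|e_t}=0$ and $\|e_t\|\le1$, and $\alpha=c+\braket{e_0|e_t}$.
For every $x\in\X$, the definition of $\ket{a_x}$ gives
\begin{equation}\label{eq:bias}
\E[\bar\alpha\braket{\psi_x|\omega}]=Zf(x)+\sqrt{1+f(x)^2}\;\E[\bar\alpha\braket{a_x|e_t}].
\end{equation}

Let $\mathbf A=\E_{x\sim\rho}\ket{a_x}\!\bra{a_x}$.
By~\eqref{eq:source}, $\ket F=\E_\rho[g(x)\ket{\psi_x}]$ and $\|F\|^2=\E_\rho[gf]$, so
\[
\ket{e_0}=c\big(\|F\|^2\ket o-\ket1\ket F\big)=-c\,\E_\rho\big[g(x)\sqrt{1+f(x)^2}\ket{a_x}\big].
\]
Since $|f|\le1$, the Cauchy--Schwarz inequality yields
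\begin{equation}\label{eq:cs}
|\braket{e_0|e}|^2\le2\kappa\braket{e|\mathbf A|e}\qquad\text{for every vector }\ket e .
\end{equation}
For fixed $i$, we have $\E\|e_{i+1}\|^2=\E\|e_i\|^2-\E\braket{e_i|\mathbf A|e_i}$.
Summing over $i<T$ gives $\E\braket{e_t|\mathbf A|e_t}\le1/T$, and so $\E|\braket{e_0|e_t}|^2\le2\kappa/T$.

The mean vector is $\ket{\bar e}=\E\ket{e_t}=\mathbf B\ket{e_0}$, where $\mathbf B=T^{-1}\sum_{i<T}(I-\mathbf A)^i$.
We have $0\preceq\mathbf B\preceq I$ and $\mathbf{BAB}\preceq I/T$.
Applying~\eqref{eq:cs} to $\mathbf B\ket{\bar e}$ gives $\|\bar e\|^4\le(2\kappa/T)\|\bar e\|^2$.
Thus the last term of~\eqref{eq:bias} has modulus at most
$\sqrt2\,(c\|\bar e\|+\E|\braket{e_0|e_t}|)\le4\sqrt{\kappa/T}$.
Finally, $Z\ge|\E\alpha|^2=(c+\braket{e_0|\mathbf B|e_0})^2\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Take $T=\lceil1024\kappa/\eta^2\rceil$.
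The value $\hat f(x)$ is the ratio of $M^{-1}\operatorname{Re}\sum_m\sigma_m\varphi(v_m,x)$ to $2M_0/M$.
By Proposition~\ref{prop:feature}, the ratio of their expectations is within $\eta/2$ of $f(x)$, and the denominator has expectation at least $1/6$.
The runs are independent and bounded.
By Hoeffding's inequality and a union bound over the $G^D$ points, $M=O(\eta^{-2}\log(G^D/\delta))$ runs bring all numerators and the denominator within $\eta/100$ of their expectations, except with probability $\delta/2$.
This changes the ratio by at most $\eta/2$.
The algorithm reads fewer than $MT$ examples.

The diagonal unitary $\ket v\mapsto\overline{\varphi(v,x)}\ket v$ is a product of $D\log_2G$ one-qubit phase gates.
To prepare $\ket{a_x}$, we rotate the added qubit, prepare $\ket{\psi_0}$, and apply these phases controlled on the added qubit.
To measure $\ket{a_x}\!\bra{a_x}$, we invert this circuit, test whether all qubits are zero, and apply the circuit again.
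This takes $O(T_P+D\log G)$ gates and $O(1)$ auxiliary qubits.
Rounding labels and angles to $O(\log(NT_P/\delta))$ bits changes the output distribution by at most $\delta/2$.
The classical memory holds the current example, the counters, the workspace for computing angles, and the pairs $(v_m,\sigma_m)$.
\end{proof}

\section{Classical machines with small memory}\label{app:stream}

This section does not involve kernels.
Fix $\nu\in(0,1/10)$, an integer $L\ge2$, and an even integer $r\ge4(L+1)/\nu$.
Implied constants depend only on $\nu$, $L$ and $r$, and $n$ is large.

There are $L$ layers, each of $n$ \emph{sites}.
A \emph{chain} $J=(j_1,\ldots,j_L)$ contains one site from each layer.
Given $z\in[-1,1]^{Ln}$, the sites receive independent weights $w_j\in\{0,1/r,\ldots,1\}$ with
\begin{equation}\label{eq:prior}
\Pr[w_j=i/r]=2^{-r}\binom ri\Big(1+\frac{(-1)^iz_j}2\Big).
\end{equation}
The moments of $w_j$ of order less than $r$ do not depend on $z_j$.
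During the time interval $[0,A]$, site $j$ arrives according to a Poisson process of rate $w_j/2$, independently of the other sites.

An \emph{$S$-bit machine} has a state in $\{0,1\}^S$.
Its state at the end of any time interval is a function of its state at the start, the arrivals in the interval, and fresh randomness.
Its output $Y\in[-1,1]$ is a function of the final state.
By~\eqref{eq:prior}, $\Gamma(z)=\E Y$ is a multilinear polynomial in $z$.
We write $\partial_J=\prod_{j\in J}\partial/\partial z_j$.

\begin{proposition}[Sparse representation of the derivatives]\label{prop:stream}
Suppose that $S,A\ge1$ and $SA^2\le n^{1-5\nu}$.
For every $z\in[-1,1]^{Ln}$, there is a random vector $\xi\in[-1,1]^{Ln}$, jointly distributed with $Y$, such that
\begin{enumerate}
\item[(i)] $\partial_J\Gamma(z)=\E\big[Y\prod_{j\in J}\xi_j\big]+O(n^{-L-1})$ for every chain $J$;
\item[(ii)] $\xi$ has at most $n^{1-\nu}$ nonzero entries, except with probability $O(n^{-2})$.
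\end{enumerate}
\end{proposition}

\begin{proof}
Differentiating~\eqref{eq:prior} gives
\begin{equation}\label{eq:score}
\partial_J\Gamma(z)=\E\Big[Y\prod_{j\in J}\chi_j\Big],\qquad
\chi_j=\frac{(-1)^{rw_j}}{2+(-1)^{rw_j}z_j}\in[-1,1].
\end{equation}
We will obtain $\xi$ by deleting most entries of $\chi$.

\emph{Step 1: Definition of $\xi$.}
Generate the arrivals by thinning.
Each site has a Poisson process of \emph{candidates} of rate $1$, independent of the weights.
Let $\mathcal C$ be the collection of all candidates, with their times.
Each candidate $e$ of site $j$ has a bit $u_e$ with $\Pr[u_e=1]=w_j$ and a fair coin $c_e$, all independent given the weights.
It becomes an arrival if $u_e=c_e=1$.

Divide $[0,A]$ into $B=\lceil A^2n^{2\nu}\rceil$ equal blocks, and put $\theta=n^{-\nu/2}$.
Let $\pi=(\pi_1,\ldots,\pi_B)$ list the states at the ends of the blocks.
Let $\Lambda_b$ be the probability of $\pi_b$ given $\pi_{b-1}$, $\mathcal C$ and $u$.
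It depends only on the bits $u_e$ in block $b$, and $\Pr[\pi\mid\mathcal C,u]=\prod_b\Lambda_b$.
For a candidate $e$ in block $b$, write
\begin{equation}\label{eq:ae}
\Lambda_b=\bar\Lambda_e\,\big(1+(2u_e-1)a_e\big),
\end{equation}
where $\bar\Lambda_e$ and $a_e$ do not depend on $u_e$, and $a_e=0$ if $\bar\Lambda_e=0$.
Setting $c_e=0$ has the same effect as setting $u_e=0$.
Hence the value of $\Lambda_b$ at $u_e=1$ is at least half of its value at $u_e=0$, and so $-1/3\le a_e\le1$.

Call a site \emph{crowded} if two of its candidates share a block.
An uncrowded site is \emph{exposed at block $b$} if $b$ is the first block for which its candidates in blocks $1,\ldots,b$ satisfy
\[
\Big|\sum_ea_e\Big|>\theta\qquad\text{or}\qquad\sum_ea_e^2>\theta^2 .
\]
A site that is neither crowded nor exposed is \emph{hidden}.
Set $\xi_j=0$ for hidden sites, and $\xi_j=\chi_j$ otherwise.

\emph{Step 2: Proof of (i).}
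Fix $J$.
Call a candidate of a site in $J$ \emph{isolated} if its block contains no other candidate of a site in $J$.
Let $R$ count the candidates of sites in $J$ that are not isolated.
The numbers of candidates of $J$ in the blocks are independent Poisson variables of mean $\lambda=LA/B$.
With $t=n^\nu/L$, we have $B(t\lambda)^2\le1$, so $\E t^R\le(1+(t\lambda)^2)^B\le e$.
Hence $\Pr[R\ge r/2]=O(n^{-\nu r/2})=O(n^{-L-1})$.

Fix $j\in J$.
Let $\mathcal G$ consist of $\mathcal C$, $\pi$, all weights except $w_j$, and all bits $u_e$ except those of the isolated candidates of $j$.
For a candidate $e$ of a site in $J$, the number $a_e$ depends on none of the omitted bits.
Thus $\mathcal G$ determines which sites of $J$ are hidden.
The isolated candidates of $j$ lie in distinct blocks.
Summing~\eqref{eq:ae} over their bits shows that the likelihood of $w_j=w$ given $\mathcal G$ is proportional to
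\[
w^{m_1}(1-w)^{m_0}\,\Xi(2w-1),\qquad
\Xi(\zeta)=\prod_{e\text{ isolated candidate of }j}(1+\zeta a_e).
\]
Here $m_1$ and $m_0$ count the other candidates of $j$ with $u_e=1$ and $u_e=0$, respectively.
Therefore
\begin{equation}\label{eq:posterior}
\E[\chi_j\mid\mathcal G]=
\frac{\sum_{i=0}^r(-1)^i\binom ri(i/r)^{m_1}(1-i/r)^{m_0}\,\Xi(2i/r-1)}
{\sum_{i=0}^r(2+(-1)^iz_j)\binom ri(i/r)^{m_1}(1-i/r)^{m_0}\,\Xi(2i/r-1)} .
\end{equation}

Suppose that $R<r/2$ and that $j$ is hidden.
Then $m_0+m_1\le r/2-1$.
The terms of the denominator are nonnegative, and the term $i=r/2$ is at least $2^{-r/2}$.
Every candidate of $j$ has $|a_e|\le\theta$, so the isolated ones satisfy $|\sum a_e|\le r\theta/2$ and $\sum a_e^2\le\theta^2$.
For complex $\zeta$ with $|\zeta|\le1/(r\theta)$, it follows that
\[
|\Xi(\zeta)|\le\exp\Big(\operatorname{Re}\zeta\sum a_e+\tfrac12|\zeta|^2\sum a_e^2\Big)\le e .
\]
By Cauchy's estimate, $\Xi$ is within $O(\theta^{r/2})$ of a polynomial of degree $r/2$ on $[-1,1]$.
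The numerator of~\eqref{eq:posterior} is an $r$th finite difference, which annihilates polynomials of degree less than $r$.
Hence $\E[\chi_j\mid\mathcal G]=O(\theta^{r/2})=O(n^{-L-1})$.

The difference between~\eqref{eq:score} and $\E[Y\prod_{j\in J}\xi_j]$ is the sum over $j\in J$ of
\[
\E\Big[Y\,\mathbf 1[j\text{ is the first hidden site of }J]\prod_{i\in J}\chi_i\Big].
\]
All factors other than $\chi_j$ are bounded by one and determined by the corresponding $\mathcal G$.
This proves (i).

\emph{Step 3: Exposed sites of weight one.}
Call two sites \emph{neighbors} if some block contains a candidate of each.
A site is crowded with probability at most $A^2/B\le n^{-2\nu}$.
Except with superpolynomially small probability, every site has at most $An^{\nu/2}$ candidates.
Given the candidates of such a site, each other site is its neighbor independently with probability at most $n^{-3\nu/2}$.
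By Chernoff bounds, we may therefore fix $\mathcal C$ so that $O(n^{1-2\nu})$ sites are crowded, and each site has at most $\Delta=O(n^{1-3\nu/2})$ neighbors, counting itself.
All probabilities below are conditional on this $\mathcal C$.

Let $E$ be the number of exposed sites, and let $E_1$ be the number of exposed sites with $w_j=1$.
Put $m=\lceil4/\nu\rceil$.
We claim that
\begin{equation}\label{eq:E1}
\|E_1\|_m=O(BS/\theta^2)=O(n^{1-2\nu}).
\end{equation}
To prove this, condition also on $w$ and $u$.
For a candidate $e$ in block $b$ with $u_e=1$, Bayes' rule and~\eqref{eq:ae} give
\[
\delta_e:=\tfrac12-\Pr[c_e=0\mid\pi_1,\ldots,\pi_b]=\frac{a_e}{1+a_e}.
\]
This variable has mean zero given $\pi_1,\ldots,\pi_{b-1}$.
Given $\pi_1,\ldots,\pi_b$, the coins of block $b$ have density at most $1/\Lambda_b$ with respect to the uniform distribution.
Superadditivity of relative entropy and Pinsker's inequality show that the sum of $2\delta_e^2$ over the block is at most $\ln(1/\Lambda_b)$.
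Hence
\[
V:=\sum_{e:u_e=1}\delta_e^2\le\tfrac12\ln\big(1/\Pr[\pi\mid\mathcal C,u]\big).
\]
Since $\pi$ takes at most $2^{BS}$ values, $\Pr[2V>BS+t]\le e^{-t}$ for all $t>0$.
Thus $\|V\|_m=O(BS)$.

We have $a_e^2\le4\delta_e^2$ and $|a_e-\delta_e|\le2\delta_e^2$.
So an exposed site of weight one either has $\sum_e\delta_e^2>\theta^2/4$, or has a partial sum of the $\delta_e$ of modulus at least $\theta/2$.
For each uncrowded site $j$ of weight one, stop this partial sum when its modulus first reaches $\theta/2$, and let $Q_j$ be the final value.
Then $E_1\le4(V+\sum_jQ_j^2)/\theta^2$.
The vector $(Q_j)_j$ is a sum over the blocks of martingale differences whose squared norms add up to at most $V$.
Burkholder's inequality now gives~\eqref{eq:E1}.

\emph{Step 4: Exposed sites of arbitrary weight.}
Call an ordered $m$-tuple of distinct uncrowded sites \emph{separated} if no two of them are neighbors.
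Fix such a tuple, one of its members $j$, and a block $b$.
Consider the event that $j$ is exposed at block $b$ and all the other members are exposed at or before block $b$.
Because the tuple is separated, this event is determined by $\pi_1,\ldots,\pi_b$ and the bits $u_e$ of sites other than $j$.
Given these bits and $w_j=w$, the probability of $\pi_1,\ldots,\pi_b$ is a factor independent of $w$, multiplied by
\[
\prod_{e\text{ candidate of }j\text{ in blocks }1,\ldots,b}\big(1+(2w-1)a_e\big).
\]
On the event, the factors before block $b$ have product in $[1/2,2]$ for every $w$, as $j$ is not yet exposed.
The single factor in block $b$ is at most $1+|a_e|\le2(1+a_e)$.
So the event is at most $8$ times as likely under any value of $w_j$ as under $w_j=1$.
Since $\Pr[w_j=1]\ge2^{-r-1}$, adding the requirement $w_j=1$ lowers its probability by a factor of at most $2^{r+4}$.

Let $X$ count the separated $m$-tuples of exposed sites.
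Each of them has a member that is exposed no earlier than the others.
Summing over tuples, members and blocks, and applying H\"older's inequality, gives
\[
\E X\le m2^{r+4}\,\E[E^{m-1}E_1]\le m2^{r+4}\|E\|_m^{m-1}\|E_1\|_m .
\]
Choosing the members one by one shows that $X\ge\max(E-m\Delta,0)^m$.
If $\|E\|_m\ge2m\Delta$, then $\E X\ge(\|E\|_m/2)^m$, and hence $\|E\|_m=O(\|E_1\|_m)$.
In either case, $\|E\|_m=O(n^{1-3\nu/2})$.
Markov's inequality gives $\Pr[E>n^{1-\nu}/2]=O(n^{-\nu m/2})=O(n^{-2})$.
Together with the bound on crowded sites, this proves (ii).
\end{proof}

\section{Dense pseudorandom maps inside the Gaussian kernel}\label{app:geometry}

Fix $\nu$ and $L$ as above, and an integer $c_0\ge1$.
For a large integer $q$, set
\begin{equation}\label{eq:parameters}
D_0=q^{25},\quad p=q^{-24},\quad d=\binom{D_0}q,\quad
n_0=\lfloor d/q^9\rfloor,\quad s=q^{-c_0},\quad n=\lfloor ds^2/q^{17}\rfloor .
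\end{equation}
Then $d\ge q^{24q}$ and $\log d=O(q\log q)$.
Asymptotic statements refer to $q\to\infty$.

Consider the Gaussian kernel $(1-2p)^{\|x-x'\|^2}$ on $\{0,1\}^{D_0}$.
Indexing frequencies by $v\in\{0,1\}^{D_0}$, its feature vector $\psi(x)$ has coordinates
\[
\psi(x)_v=\sqrt{P_{|v|}}\,(-1)^{v\cdot x},\qquad P_i=p^i(1-p)^{D_0-i}.
\]
The binomial distribution of the degree $|v|$ has mode $q$.
The mass of this mode is $\mu=dP_q=\Theta(q^{-1/2})$, and $P_{i+1}\le2pP_i$ for all $i$.
For a set $X_0$ of points, let $\Pi$ project onto the orthogonal complement of $\{\psi(x):x\in X_0\}$, and put $h(x)=\Pi\psi(x)$.
By an \emph{off-diagonal Gram matrix}, we mean a Gram matrix whose diagonal is replaced by zero.

\begin{proposition}[Geometry of the hard instances]\label{prop:geometry}
For large $q$, there are a set $X_0$ of $n_0$ points, a point $x_*$, and a point $x_j$ for each of the $Ln$ sites, such that the following hold with $h_*=h(x_*)$ and $h_j=h(x_j)$.
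\begin{enumerate}
\item[(a)] The kernel matrix of all these points has smallest eigenvalue at least $1/4$.
\item[(b)] The off-diagonal Gram matrix of $h_*$ and all the $h_j$ has norm at most $s$.
\item[(c)] Let $K_\ell=(\ip{h_j}{h_{j'}})$, with $j$ in layer $\ell$ and $j'$ in layer $\ell+1$.
Every submatrix of $K_\ell$ with at most $n^{1-\nu}$ rows and at most $n^{1-\nu}$ columns has norm at most $n^{-\nu/4}$.
\item[(d)] For at least $n^Lq^{-12L}/2$ chains, all of $\ip{h_*}{h_{j_1}},\ip{h_{j_1}}{h_{j_2}},\ldots,\ip{h_{j_{L-1}}}{h_{j_L}}$ have modulus at least $1/(q\sqrt d)$.
\end{enumerate}
\end{proposition}

We will choose all points independently and uniformly.
An event is \emph{overwhelming} if it fails with probability $d^{-\omega(1)}$.
A random vector $\phi$ with $\|\phi\|\le1$ is \emph{$\sigma$-flat} if, for every unit vector $U$, we have $\E\ip U\phi^2\le\sigma^2$, and the event $|\ip U\phi|\le d^{-1/2+\delta}$ is overwhelming for every fixed $\delta>0$, uniformly in $U$.

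\begin{lemma}[Gram matrix of flat vectors]\label{lem:gram}
Let $\phi_1,\ldots,\phi_m$ be IID and $\sigma$-flat, with $m\le d$.
Suppose that $t=\sigma\sqrt m$ satisfies $q^{-O(1)}\le t\le q^{-4}$.
With overwhelming probability, their off-diagonal Gram matrix has norm at most $q^3t$.
\end{lemma}

\begin{proof}
Let $\lambda$ be this norm.
Fix a partition of the indices into sets $I$ and $I'$, and let $K_I$ be the Gram matrix of the vectors in $I$.
Consider the rows $R_j=(\ip{\phi_i}{\phi_j})_{i\in I}$ for $j\in I'$.

Given $\phi_j$, the terms of $\|R_j\|^2$ are independent, have total mean at most $t^2$, and are overwhelmingly at most $d^{-1/2}$.
The scalar Chernoff bound for the truncated terms shows that $\|R_j\|^2\le6t^2$ for all $j$ with overwhelming probability.

Given the vectors in $I$, the rows are independent and $\sum_j\E R_jR_j^{\mathsf T}\preceq t^2K_I$.
Replace rows with $\|R_j\|^2>6t^2$ by zero, and apply the matrix Chernoff bound.
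With overwhelming probability, the $I\times I'$ block has squared norm at most $6t^2(q^2+\|K_I\|)\le6t^2(q^2+1+\lambda)$.

Apply this to the $O(q\log q)$ partitions given by the binary digits of the index.
The entries whose indices first differ at a given digit form a block-diagonal part of the corresponding symmetric bipartite matrix.
Taking a block-diagonal part does not increase the norm.
Hence $\lambda\le O(q\log q)\,t\sqrt{q^2+1+\lambda}$.
Since $t\le q^{-4}$, this first forces $\lambda\le1$, and then $\lambda\le q^3t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
\emph{Property (a).}
Let $\psi_\ge(x)$ be the part of $\psi(x)$ of degree at least $q$.
For a unit vector $U$, the function $x\mapsto\ip U{\psi_\ge(x)}$ has second moment at most $P_q\le1/d$.
Its degree-$i$ part has $L^2$ norm at most $\sqrt{P_i}$.
For fixed $m\ge2$, hypercontractivity gives
\begin{equation}\label{eq:hyper}
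\|\ip U{\psi_\ge}\|_m\le\sum_{i\ge q}m^{i/2}\sqrt{P_i}\le2m^{q/2}d^{-1/2}=d^{-1/2+o(1)} .
\end{equation}
By Markov's inequality, $\psi_\ge$ is $d^{-1/2}$-flat.
There are at most $2n_0$ points, so Lemma~\ref{lem:gram} overwhelmingly bounds the norm of their off-diagonal Gram matrix for $\psi_\ge$ by $1/q$.
The diagonal entries equal $\Pr[\mathrm{Bin}(D_0,p)\ge q]\ge1/3$.
The kernel matrix dominates the Gram matrix for $\psi_\ge$, which proves (a).

\emph{Property (b).}
There are at most $2pd$ characters of degree less than $q$, and $n_0/(pd)=\Omega(q^{15})$.
By the matrix Chernoff bound, it is overwhelming that
\[
\sum_{x\in X_0}g(x)^2\ge\frac{n_0}2\,\|g\|_2^2\qquad\text{for every polynomial $g$ of degree less than }q .
\]
It is also overwhelming that the Gram matrix for $\psi_\ge$ on $X_0$ has norm at most $2$.
For the rest of the argument, condition on an $X_0$ with these two properties.

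Let $U=\Pi U$, and split $\ip U{\psi(x)}=g_<(x)+g_\ge(x)$ into degrees less than $q$ and at least $q$.
On $X_0$, we have $g_<=-g_\ge$.
Hence
\begin{equation}\label{eq:low}
\|g_<\|_2^2\le\frac2{n_0}\sum_{x\in X_0}g_\ge(x)^2\le\frac{4\|U\|^2}{n_0}.
\end{equation}
Combining this with hypercontractivity for $g_<$ and with~\eqref{eq:hyper}, we see that $h(x)$ is $\sigma$-flat with $\sigma^2=q^{10}/d$.
Lemma~\ref{lem:gram} bounds the norm in (b) by $q^3\sqrt{(Ln+1)q^{10}/d}\le s$, with overwhelming probability.

\emph{Property (c).}
Put $Q=n^{1-\nu}$, $\delta=\nu/7$ and $\lambda=n^{-1/2+\delta}$.
With overwhelming probability, all entries of $K_\ell$ have modulus at most $\lambda$, and the Gram matrix of layer $\ell$ has norm at most $2$.
Fix a level $t\in[5\lambda,2]$, and put $m=\lceil Q\lambda^2n^\delta/t^2\rceil$.
Let $\mathcal N$ be the set of vectors $a'\in\mathbb R^n$ with $\|a'\|^2\le2(1+Q/m)$ that are averages of $m$ vectors, each equal to zero or to $\pm\sqrt Q$ times a coordinate vector.
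Then $|\mathcal N|\le(3n)^m$.

Condition on layer $\ell$.
For $a'\in\mathcal N$, the vector $U=\sum_ja'_jh_j$ satisfies
\[
\lambda^2\|U\|^2\le4\lambda^2+4t^2n^{-\delta}\le t^2/4 .
\]
By flatness, the entries of $K_\ell^{\mathsf T}a'$ exceed $t/2$ in modulus independently, each with probability at most $n^{-4}$.
So, except with probability $(3n)^mn^mn^{-4m}\le3/n^2$, every $a'\in\mathcal N$ gives fewer than $m$ such entries.

Now let $a$ be any unit vector with at most $Q$ nonzero entries.
Its $\ell_1$ norm is at most $\sqrt Q$, so it is the mean of a random vector equal to zero or to $\pm\sqrt Q$ times a coordinate vector.
Let $a'$ be the average of $m$ independent copies.
We have $\E\|a'\|^2\le1+Q/m$, so $a'\in\mathcal N$ with probability at least $1/2$.
By Hoeffding's inequality, all entries of $K_\ell^{\mathsf T}(a-a')$ have modulus at most $t/2$, except with probability $2n\exp(-n^\delta/8)$.
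Some $a'$ has both properties.
Therefore at most $m-1\le Q\lambda^2n^\delta/t^2$ entries of $K_\ell^{\mathsf T}a$ exceed $t$ in modulus.

All entries of $K_\ell^{\mathsf T}a$ have modulus at most $\sqrt2$.
Using the $O(\log n)$ levels $t=5\lambda2^i\le2$, we conclude that any $Q$ of these entries have sum of squares at most
\[
25Q\lambda^2+O(Q\lambda^2n^\delta\log n)=O(n^{-4\nu/7}\log n)\le n^{-\nu/2}.
\]
Thus (c) fails with probability $O(1/n)$.

\emph{Property (d).}
The function
\[
\tau(x,x')=\sum_v\mathrm i^{|v|}\sqrt{P_{|v|}}\,(-1)^{v\cdot(x+x')}
=\prod_{a=1}^{D_0}\Big(\sqrt{1-p}+\mathrm i\sqrt p\,(-1)^{x_a+x'_a}\Big)
\]
has modulus one.
For independent uniform $x$ and $x'$, orthogonality of the characters gives
\begin{equation}\label{eq:test}
\E|\ip{h(x)}{h(x')}|\ge\big|\E[\tau(x,x')\ip{h(x)}{h(x')}]\big|
=\Big|\sum_v\mathrm i^{|v|}P_{|v|}^{3/2}\,\Pi_{vv}\Big| .
\end{equation}
Since $I-\Pi$ has trace at most $n_0\le d/2$, degree $q$ contributes at least $\mu\sqrt{P_q}/2$ in modulus.
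As every degree has binomial mass at most $\mu$, a degree $i>q$ contributes at most $\mu\sqrt{P_q}\,(2p)^{(i-q)/2}$.
For $|v|=i<q$, apply~\eqref{eq:low} to the $v$th column of $\Pi$, whose squared norm is $\Pi_{vv}$.
This gives $P_i\Pi_{vv}\le4/n_0$.
So degree $i$ contributes at most
\[
\frac{4\mu}{n_0\sqrt{P_i}}\le\mu\sqrt{P_q}\cdot\frac4{n_0P_q}\,(2p)^{(q-i)/2}.
\]
Here $4/(n_0P_q)=O(q^{10})$ and $\sqrt p=q^{-12}$.
Hence degree $q$ dominates, and~\eqref{eq:test} is at least $\mu\sqrt{P_q}/3\ge2/(q\sqrt d)$.

Flatness gives $\E\ip{h(x)}{h(x')}^2\le q^{10}/d$.
By the Paley--Zygmund inequality, $|\ip{h(x)}{h(x')}|\ge1/(q\sqrt d)$ with probability at least $q^{-12}$.
By the Blakley--Roy inequality, the expected fraction of chains described in (d) is at least $q^{-12L}$.
So (d) holds with conditional probability at least $q^{-12L}/2$.
The conditions on $X_0$ and properties (a)--(c) fail with total probability $O(1/n)=o(q^{-12L})$.
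Therefore all four properties hold for some choice of the points.
\end{proof}

\section{Memory lower bound for classical learners}\label{app:lower}

To prove Theorem~\ref{thm:classical}, we compare the expected output of a learner with the expected value of the target at the test point.
The following lemma turns a gap between their derivatives into a gap between their values.
It is a version of the interpolation argument of Refs.~\cite{RT,Tal,BS}.

Let $H_1,\ldots,H_{L-1}$ be real $n\times n$ matrices of norm at most one, and let $\sigma\in\{\pm1\}^n$.
Define
\begin{equation}\label{eq:W}
W_J=\sigma_{j_1}\prod_{\ell=1}^{L-1}(H_\ell)_{j_\ell j_{\ell+1}},\qquad
\Dop=\sum_{\text{chains }J}W_J\,\partial_J .
\end{equation}
We write $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]^{Ln}$.

\begin{lemma}[Gaussian interpolation]\label{lem:interpolation}
Let $q$ be large and $\log n=O(q\log q)$.
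Let $\Gamma$ and $\Psi$ be multilinear polynomials with $\deg\Psi\le L$, so that $\Dop\Psi$ is a constant.
Then
\[
|\Dop\Psi|\le4q^{2L}\|\Gamma-\Psi\|_\infty+2\|\Dop\Gamma\|_\infty .
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $(U_\ell,V_\ell)$, $1\le\ell<L$, be independent jointly Gaussian pairs with standard Gaussian marginals in $\mathbb R^n$.
Their cross-covariances are $\E U_1V_1^{\mathsf T}=tH_1$ and $\E U_\ell V_\ell^{\mathsf T}=H_\ell$ for $\ell\ge2$.
Set $V_0=\sigma$ and $U_L=(1,\ldots,1)$.
Let layer $\ell$ of $z$ be $q^{-2}$ times the entrywise product of $V_{\ell-1}$ and $U_\ell$.
Denote expectation under this law by $\E_t$.

By Wick's formula, a multilinear monomial has mean zero unless it contains the same number $m$ of variables from every layer.
In that case, its mean is $(tq^{-2L})^m$ times the sum of $\prod_JW_J$ over all partitions of its variables into $m$ chains.
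Thus every multilinear polynomial $R$ satisfies
\[
\E_tR=\sum_{m\ge0}\frac{(tq^{-2L})^m}{m!}\,(\Dop^mR)(0),\qquad\text{and so}\qquad
\frac{d}{dt}\E_tR=q^{-2L}\,\E_t\Dop R .
\]
Multilinearity also gives $|R(z)|\le\|R\|_\infty\prod_j\max(1,|z_j|)$ for all real $z$.
Within each layer, the coordinates of $z$ are independent, and $\Pr[|z_j|>x]\le2e^{-q^2x/2}$ for $x\ge1$.
H\"older's inequality across the layers yields
\[
\E_t\prod_j\max(1,|z_j|)\le\big(1+O(e^{-q^2/4})\big)^n\le2 .
\]
Hence $|\E_tR|\le2\|R\|_\infty$.
Applying this to $\Gamma-\Psi$ and to $\Dop\Gamma$, we obtain
\[
q^{-2L}|\Dop\Psi|=|\E_1\Psi-\E_0\Psi|\le4\|\Gamma-\Psi\|_\infty+2q^{-2L}\|\Dop\Gamma\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Set $\nu=\beta/6$, $L=1+\lceil10/\nu\rceil$, $c_0=32L^2+33L+1$ and $C=c_0(L+1)$.
Fix $r$ as in Sec.~\ref{app:stream}.
Take the largest $q$ for which $d\le\kappa$ in~\eqref{eq:parameters}.
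Since $d\sim q^{25q}/q!$, consecutive values of $d$ differ by a factor $q^{O(1)}$.
Hence $\kappa$, $d$, $n_0$ and $n$ agree up to factors $q^{O(1)}$.
Also $q\le\log\kappa$, so $\eta=(\log\kappa)^{-C}\le s^{L+1}$.
Fix points as in Proposition~\ref{prop:geometry}.

\emph{Step 1: The instances.}
Choose an integer $t_0=O(q^{24}\log q)$ such that $\varrho=(1-2p)^{t_0}$ lies in $[q^{-32L}/2,\,q^{-32L}]$.
For $\ell\in\{0,\ldots,L\}$, let $(x,\ell)$ denote $x$ followed by $\ell t_0$ ones and $(L-\ell)t_0$ zeros.
The dimension is $D=D_0+Lt_0=O(\log^{25}\kappa)$, and we set $e^{-\gamma}=1-2p$.
Then
\[
k\big((x,\ell),(x',\ell')\big)=\varrho^{|\ell-\ell'|}\ip{\psi(x)}{\psi(x')} .
\]
We may thus use feature vectors $\psi(x)\otimes e_\ell$ with $\ip{e_\ell}{e_{\ell'}}=\varrho^{|\ell-\ell'|}$.
The Gram matrix of the $e_\ell$ has smallest eigenvalue at least $1/2$.

The \emph{background points} are $X_0\times\{0,\ldots,L\}$; they have weight one and label zero.
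A site $j$ in layer $\ell(j)$ is the point $(x_j,\ell(j))$, with weight $w_j\in\{0,1/r,\ldots,1\}$.
Its label is $y_j=1/(4\sqrt n)$ if $\ell(j)=L$, and $y_j=0$ otherwise.
The test point is $(x_*,0)$.
Let $\rho_w$ be proportional to the weights, and let $f_w=\sum_x\alpha_xk(\cdot,x)$ interpolate the labels, where $x$ ranges over the support of $\rho_w$.

By property (a), the kernel matrix on the support has smallest eigenvalue at least $1/8$.
Since $\|y\|=1/4$, we have $\|f_w\|_{\mathcal F}^2\le1/2$ and $\|\alpha\|\le2$.
The function $g(x)=\alpha_x/\rho_w(x)$ satisfies the identity in~\eqref{eq:source}, and
\[
\E_{\rho_w}[g^2]\le4r\big((L+1)n_0+Ln\big)\le\kappa .
\]
Thus every pair $(\rho_w,f_w)$ is $\kappa$-regular, and its labels are exact.

\emph{Step 2: The target at the test point.}
Projecting out the background features turns $\psi(x)\otimes e_\ell$ into $h(x)\otimes e_\ell$.
Define a vector $b$, a matrix $\mathbf O$ with zero diagonal, and a diagonal matrix $\mathbf R$ by
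\[
b_j=\varrho^{\ell(j)}\ip{h_*}{h_j},\qquad
\mathbf O_{jj'}=\varrho^{|\ell(j)-\ell(j')|}\ip{h_j}{h_{j'}}\ \ (j\ne j'),\qquad
\mathbf R_{jj}=\frac{\mathbf 1[w_j>0]}{\|h_j\|^2}.
\]
Property (a) gives $1/4\le\|h_j\|^2\le1$, so $\|\mathbf R\|\le4$.
Property (b) gives $\|b\|\le s$.
It also gives $\|\mathbf O\|\le s$, because entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the norm.
Since $f_w$ vanishes on the background, it is a combination of the projected features of the sites with $w_j>0$.
Expanding the inverse of their Gram matrix in a Neumann series yields
\[
f_w(x_*,0)=\sum_{m\ge1}(-1)^{m-1}\,b^{\mathsf T}\mathbf R(\mathbf{OR})^{m-1}y .
\]
The terms with $m>L$ sum to $O(s^{L+1})$.
Let $\Psi(z)$ be the expectation, under~\eqref{eq:prior}, of the sum of the terms with $m\le L$.
It is multilinear of degree at most $L$.

In~\eqref{eq:W}, take $H_\ell=K_\ell/s$, and let $\sigma_j$ be the sign of $\ip{h_*}{h_j}$, with $+1$ for zero.
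The coefficient of $z_j$ in $\E\mathbf R_{jj}$ is $-2^{-r-1}/\|h_j\|^2$.
Only the term $m=L$ contributes to $\partial_J\Psi$, through walks that visit each site of $J$ once.
Hence
\[
\Dop\Psi=-\frac{2^{-(r+1)L}}{4\sqrt n}\sum_{\mathfrak p}\varrho^{|\mathfrak p|}
\sum_JW_J\,\frac{\ip{h_*}{h_{j_{\mathfrak p(1)}}}\prod_{i<L}\ip{h_{j_{\mathfrak p(i)}}}{h_{j_{\mathfrak p(i+1)}}}}{\prod_{j\in J}\|h_j\|^2}.
\]
Here $\mathfrak p$ ranges over the permutations of $\{1,\ldots,L\}$ with $\mathfrak p(L)=L$, and $|\mathfrak p|=\mathfrak p(1)+\sum_{i<L}|\mathfrak p(i+1)-\mathfrak p(i)|$.

For the identity permutation, $|\mathfrak p|=L$ and every term of the inner sum is nonnegative.
By property (d) and $n/(q^2d)\ge s^2q^{-19}/2$, its contribution has modulus
\[
\Omega\Big(n^{-1/2}\varrho^L\cdot n^Lq^{-12L}\cdot s^{-(L-1)}(q\sqrt d)^{-(2L-1)}\Big)=\Omega\big(\varrho^Ls^Lq^{-31L}\big).
\]
Every other permutation has $|\mathfrak p|\ge L+1$.
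The rows of each $H_\ell$ have norm at most one, so $\sum_JW_J^2\le n$.
By (b), the squares of the numerators sum over $J$ to at most $s^{2L}$.
By the Cauchy--Schwarz inequality, the other permutations contribute $O(\varrho^{L+1}s^L)$.
This is negligible because $\varrho\le q^{-32L}$.
Therefore
\begin{equation}\label{eq:signal}
|\Dop\Psi|=\Omega\big(s^Lq^{-32L^2-31L}\big).
\end{equation}

\emph{Step 3: The learner.}
Suppose that a classical learner achieves accuracy $\eta$ at the test point, with $N\ge\kappa$ and $SN^2<\kappa^{3-\beta}$.
Run it $O(\log n)$ times in succession.
Store each prediction, rounded to precision $\eta$ and clipped to $[-1,1]$, and output the median.
This uses $N'=O(N\log n)$ examples and $S'=S+\polylog n$ bits, including a step counter.
Its error exceeds $2\eta$ with probability at most $1/n$.

We turn it into an $S'$-bit machine in the sense of Sec.~\ref{app:stream}, with $A=2N'/n_0\ge1$.
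The machine generates arrivals of each background point at rate $1/2$, using fresh randomness.
It feeds the first $N'$ arrivals of background points and sites to the learner, with their labels, which do not depend on $w$.
These are IID examples from $\rho_w$.
The total number of arrivals has mean at least $2N'$.
In the exponentially unlikely case that it is less than $N'$, the machine outputs zero.
Its expected output $\Gamma(z)$ thus satisfies
\begin{equation}\label{eq:close}
\|\Gamma-\Psi\|_\infty\le2\eta+O(1/n)+O(s^{L+1})=O(s^{L+1}).
\end{equation}

We have $S'A^2\le\kappa^{1-\beta}q^{O(1)}\le n^{1-5\nu}$.
So Proposition~\ref{prop:stream} applies for every value of the read-only random string.
As $|W_J|\le1$, part (i) gives
\[
\Dop\Gamma(z)=\E\Big[Y\sum_JW_J\prod_{j\in J}\xi_j\Big]+O(1/n).
\]
Write $\xi^{(\ell)}$ for layer $\ell$ of $\xi$.
The sum over $J$ equals
\[
\sigma^{\mathsf T}\operatorname{diag}(\xi^{(1)})\,H_1\operatorname{diag}(\xi^{(2)})\cdots H_{L-1}\operatorname{diag}(\xi^{(L)})\,\mathbf 1,
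\]
which always has modulus at most $n$.
If $\xi$ has at most $n^{1-\nu}$ nonzero entries, we may restrict each $H_\ell$ to the supports of the adjacent layers.
By (c), the restricted matrix has norm at most $n^{-\nu/4}/s\le n^{-\nu/5}$.
The sum then has modulus at most $n^{1-(L-1)\nu/5}\le1/n$.
Part (ii) of Proposition~\ref{prop:stream} now gives $\|\Dop\Gamma\|_\infty=O(1/n)$, and this bound survives averaging over the random string.

Combining this with~\eqref{eq:close} and Lemma~\ref{lem:interpolation}, we obtain
\[
|\Dop\Psi|=O\big(q^{2L}s^{L+1}\big)=O\big(s^Lq^{-32L^2-31L-1}\big).
\]
For large $q$, this contradicts~\eqref{eq:signal}, which proves the theorem.
\end{proof}

\end{document}
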